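\documentclass[12pt,a4paper,leqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Rem}[Th]{Remark}
\newtheorem{Ex}[Th]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Convex Hamiltonians without Lipschitz representations]{The uniqueness threshold for convex Hamilton-Jacobi-Bellman equations without Lipschitz representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
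A convex Hamiltonian comes from a control system with uniformly Lipschitz data only if its Lipschitz constant in the state grows at most linearly in the gradient. We determine what remains of uniqueness when the growth is faster. Consider continuous convex Hamiltonians satisfying a mild upper bound and, locally in $(t,x)$,
$$|H(t,x,p)-H(t,y,p)|\le C(1+|p|)^m|x-y|^\sigma,\qquad m>1,\ 0<\sigma\le1 .$$
Solutions of the infinite horizon problem that are bounded below and have a concave spatial modulus $\omega$ are unique for all such $H$ if and only if
$$\int_0^1\Big(\frac{r^{1-\sigma/m}}{\omega(r)}\Big)^{m/(m-1)}\frac{dr}{r}=\infty .$$
Thus the critical H\"older exponent is admissible, and so is a logarithmic loss. Without convexity neither is. We give an exact criterion also for faster growth, including exponential growth. It remains sufficient under wedged state constraints and, for periodic stationary equations, under degenerate diffusion. We deduce existence, uniqueness and stability, among all continuous solutions, for two classes of discounted problems on compact wedged sets in which coercivity degenerates.
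\end{abstract}

\maketitle

\section{Introduction}

A standard route to uniqueness for the Hamilton-Jacobi-Bellman equation
\begin{equation}\label{hjb}
-W_t+H(t,x,-W_x)=0,
\end{equation}
with $H$ convex in the last variable, is to identify every solution with a value function; see \cite{BJ,F}. When only $H$ is given, one first looks for a representation
$$H(t,x,p)=\sup\nolimits_{u\in U}\{\langle p,f(t,x,u)\rangle-l(t,x,u)\}$$
in which $f$ and $l$ are Lipschitz in $x$ uniformly in $u$. Such representations were constructed in \cite{R,FS,M19}. Misztela and Plaskacz \cite{MP} used them, together with a theorem of Basco and Frankowska \cite{BF}, to treat the problem
\begin{equation}\label{P}
\left\{\begin{array}{l}
-W_t+H(t,x,-W_x)=0\quad\text{in }(0,\infty)\times A,\\[1mm]
\lim_{t\to\infty}\sup_{x\in A}|W(t,x)|=0,
\end{array}\right.
\end{equation}
under hypotheses placed on the Hamiltonian. One of these, (H5) in \cite{MP}, reads
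\begin{equation}\label{lin}
|H(t,x,p)-H(t,y,p)|\le k(t)(1+|p|)|x-y| .
\end{equation}
It is necessary for a Lipschitz representation, so it marks the limit of the method.

Natural Hamiltonians violate \eqref{lin}. One is $\langle E(x)p,p\rangle$ with a Lipschitz matrix $E\ge0$ that degenerates somewhere, as in the dynamics of peakons \cite{CSS,CS}. Another is the Hamiltonian $\sum_i\lambda_i(x)(e^{\langle\nu_i,p\rangle}-1)$ of a jump process whose rates may vanish \cite{KM,AAPR,GH}. Lower semicontinuous solutions need not be unique for locally Lipschitz convex Hamiltonians \cite{M18}. The question is therefore how regular a solution must be in order to be the value function.

Suppose that the right-hand side of \eqref{lin} is replaced by $C(1+|p|)^m|x-y|^\sigma$, and put $\alpha=1-\sigma/m$. The classical doubling of variables \cite{CL,CIL87} gives uniqueness for solutions whose modulus of continuity in $x$ is $o(r^\alpha)$. This just misses the typical case, since the solutions of $|x|^\sigma|u'|^m=1$ behave like $|x|^\alpha$. Cie\'slak and Siemianowski \cite{CS} met exactly this obstacle, with $m=2$ and $\sigma=1$.

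In this paper we find the exact threshold. Within the class of continuous convex Hamiltonians described in Section \ref{sec-ham}, uniqueness holds for solutions with modulus $\omega$ if and only if
\begin{equation}\label{pow}
\int_0^1\Big(\frac{r^{\alpha}}{\omega(r)}\Big)^{m/(m-1)}\frac{dr}{r}=\infty .
\end{equation}
For $\sigma=1$ this says that $\omega^{m/(m-1)}$ is an Osgood modulus. The modulus $r^\alpha(\log\frac1r)^\theta$ is admissible precisely when $\theta\le1-1/m$. The gain is due to convexity, for without it uniqueness fails already at $\omega(r)=r^\alpha$. Theorem \ref{main} gives the corresponding criterion whenever the factor $1+|p|$ in \eqref{lin} is multiplied by a function growing at least like a positive power. For exponential growth it admits $r\log\frac1r$ with an arbitrary constant, although the error term in the doubling of variables may then blow up like a power of $1/r$. The threshold is an interior phenomenon and is attained for $A=\R$.

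The proof replaces the representation by a sequence of inequalities, one for each dyadic size of the gradient (Lemma \ref{key}). The $n$-th inequality has a linear bound of the type \eqref{lin} and an additional defect. These defects are summable, and the Lagrangian controls their sum. The criterion is what forces the total error to be small at some scale.

The criterion has two further consequences. It gives a comparison principle for periodic equations with degenerate diffusion (Theorem \ref{visc}). It also gives well-posedness, with no modulus assumed on the solutions, for two classes of degenerate discounted problems (Theorem \ref{wp}). The second class contains jump processes with arbitrary nonzero polynomial rates that are nonnegative on $A$, provided the jumps positively span $\R^N$.

We take $H$ continuous in $t$, and our solutions are continuous. So the results do not contain those of \cite{BF,MP}, where $H$ is measurable in $t$ and solutions are lower semicontinuous.

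Section \ref{sec-prel} fixes the notation. Section \ref{sec-ham} contains the hypotheses, the criterion and the basic inequality. In Section \ref{sec-hjb} we state the main theorem and prove sufficiency, and in Section \ref{sec-non} we prove necessity. Section \ref{sec-deg} treats existence and stability.

\section{Preliminaries}\label{sec-prel}

We write $\B(x,r)$ for the closed ball in $\R^N$. The letter $C$ denotes constants that may change from line to line. The conjugate of $H$ is
$$H^*(t,x,v)=\sup\nolimits_{p}\{\langle p,v\rangle-H(t,x,p)\}.$$

The Fr\'echet subdifferential of $W$ is denoted by $\partial W$, and $\partial^+W=-\partial(-W)$ is the superdifferential. A function defined for $x\in A$ is extended by $+\infty$ when $\partial W$ is computed. Subgradients are exactly the gradients of $C^1$ functions touching $W$ from below \cite[Prop.~8.5]{RW}. A real-valued lower semicontinuous function on an open interval is nondecreasing if all its subgradients are nonnegative, and nonincreasing if all are nonpositive; see \cite{CLSW}. For continuous functions the same holds with supergradients.

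A nonempty closed set $A\subset\R^N$ is \emph{wedged} if every point of $A$ has a neighborhood $O$ for which there are $\zeta\in\R^N$ and $\bar r\in(0,1]$ with
\begin{equation}\label{wedge}
\B(x+r\zeta,r)\subset\Int A\quad\text{for all }x\in A\cap O,\ 0<r\le\bar r .
\end{equation}
Examples are $\R^N$, closed convex sets with nonempty interior, and closures of Lipschitz domains.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. Then $\omega(r)/r$ is nonincreasing. We write $W\in C^\omega$ if $W(t,x)$ is continuous and, on each compact subset of its domain,
$$|W(t,x)-W(t,y)|\le C\,\omega(|x-y|).$$
A \emph{growth function} is a function $\kappa:[1,\infty)\to(0,\infty)$ such that $\kappa(\rho)/\rho^\delta$ is nondecreasing for some $\delta>0$.

\section{Convex Hamiltonians without Lipschitz representations}\label{sec-ham}

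Fix $\sigma\in(0,1]$ and a growth function $\kappa$. We consider the following conditions on $H:[0,\infty)\times\R^N\times\R^N\to\R$.
\begin{enumerate}[leftmargin=14mm]
\item[\textbf{(C1)}] $H$ is continuous, and convex in $p$.
\item[\textbf{(C2)}] $H(t,x,0)\le\phi(t)$ for some $\phi\in L^1([0,\infty))$. For every $T>0$ there is $c_T\ge0$ such that $H(t,x,p)\le c_T$ whenever $t\le T$ and $|p|\le1/(1+|x|)$.
\item[\textbf{(C3)}] For every $R>0$ there is $k\ge1$ such that
$$|H(t,x,p)-H(t,y,p)|\le k\rho\,\kappa(k\rho)\,|x-y|^\sigma$$
whenever $t,|x|,|y|\le R$, $\rho\ge1$ and $|p|\le\rho$.
\end{enumerate}
For a modulus $\omega$ and $c>0$, $\rho\ge1$, let
$$S_c(\rho)=\sup\Big\{\frac r{\omega(r)}\ :\ 0<r\le1,\ \ \kappa(\rho)\,r^{\sigma-1}\omega(r)\le c\Big\},\qquad\sup\emptyset=0 .$$
The function $S_c$ is bounded and nonincreasing. Our criterion is
\begin{enumerate}[leftmargin=14mm]
\item[\textbf{(O)}] $\displaystyle\int_1^\infty S_c(\rho)\,d\rho=\infty$ for every $c>0$.
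\end{enumerate}
By monotonicity, the integral diverges if and only if $\sum_n2^nS_c(2^n)$ does.

\begin{Prop}\label{expl}
\textup{(a)} If $\kappa(\rho)=\rho^{m-1}$ with $m>1$, then \textup{(O)} is equivalent to \eqref{pow} with $\alpha=1-\sigma/m$.

\textup{(b)} If $\kappa(\rho)=e^\rho$, $\theta\ge0$, and $\omega(r)$ is comparable to $r(\log\frac1r)^\theta$ near $0$, then \textup{(O)} holds if and only if $\theta\le1$.
\end{Prop}

\begin{proof}
(a) Put $h(r)=r/\omega(r)$ and $R(r)=(c\,r^{1-\sigma}/\omega(r))^{1/(m-1)}$. Then $S_c(\rho)=\sup\{h(r):r\le1,\ \rho\le R(r)\}$. For $r_j=2^{-j}$ let
$$a_j=R(r_j)h(r_j)=c^{1/(m-1)}\big(r_j^\alpha/\omega(r_j)\big)^{m/(m-1)}=r_j^\sigma R(r_j)^m/c .$$
Condition \eqref{pow} means that $\sum a_j=\infty$. On $[r_{j+1},r_j]$ we have $h\le h(r_j)$ and $R\le CR(r_j)$. Hence $\int_1^\infty S_c\le C\sum a_j$.

Conversely, let $J_n=\{j:2^n\le R(r_j)<2^{n+1}\}$ for $n\ge0$. By the last formula for $a_j$, the sum of $a_j$ over $J_n$ is at most a constant times its first term. That term is at most $2^{n+1}S_c(2^n)$. The remaining indices satisfy $a_j\le r_j^\sigma/c$. Thus $\sum a_j\le C+C\sum2^nS_c(2^n)$.

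(b) Since $\omega(r)\ge\omega(1)r$, every $r$ admissible in $S_c(\rho)$ satisfies $r^\sigma\le Ce^{-\rho}$. On the other hand, $r=e^{-2\rho/\sigma}$ is admissible for large $\rho$. So $S_c(\rho)$ is comparable to $\rho^{-\theta}$.
\end{proof}

We use (O) in the following form.

\begin{Lem}\label{scales}
Assume \textup{(O)}, and let $k\ge1$, $c>0$. There are $r_n\in(0,1]$ with $r_n\to0$ such that $P_n=\omega(r_n)/r_n$ satisfies
\begin{equation}\label{sc}
P_n\,\kappa(2^{n+1}k)\,r_n^\sigma\le c\quad(n\ge0),\qquad\sum\nolimits_n2^n/P_n=\infty .
\end{equation}
\end{Lem}

\begin{proof}
By (O), $S_c$ is positive and $\sum2^nS_c(2^{n+1}k)=\infty$. Choose $r_n$ admissible in $S_c(2^{n+1}k)$ with $1/P_n\ge\frac12S_c(2^{n+1}k)$. Since $P_n\ge\omega(1)$ and $\kappa\to\infty$, we get $r_n\to0$.
\end{proof}

The next lemma is our substitute for a representation. Its first inequality is related to the Lipschitz dependence of approximate subdifferentials \cite{HU}. What matters here is the summability \eqref{sum}. Define the continuous functions
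$$L_\rho(t,x,v)=\max_{|p|\le\rho}\{\langle p,v\rangle-H(t,x,p)\},\qquad e_n=2^{-n}\big(L_{2^{n+1}}-L_{2^n}\big)\ge0 .$$

\begin{Lem}\label{key}
Assume \textup{(C1)} and \textup{(C3)}. Let $t,|x|,|y|\le R$, and let $k$ correspond to $R$. Then for all $n\ge0$ and $p,v\in\R^N$,
\begin{equation}\label{keyineq}
\begin{split}
\langle p,v\rangle-H(t,y,p)\le{}&H^*(t,x,v)+|p|\,e_n(t,x,v)\\
&+5k(1+|p|)\,\kappa(2^{n+1}k)\,|x-y|^\sigma .
\end{split}
\end{equation}
Moreover,
\begin{equation}\label{sum}
\sum\nolimits_{n\ge0}2^ne_n(t,x,v)\le H^*(t,x,v)+H(t,x,0).
\end{equation}
\end{Lem}

\begin{proof}
The sum in \eqref{sum} telescopes, and $-H(t,x,0)\le L_\rho\le H^*$. This proves \eqref{sum}.

Let $\rho=2^n$. If $|p|\le2\rho$, then \eqref{keyineq} follows from (C3), used with the radius $\max\{1,|p|\}$.

Let $|p|>2\rho$. Put $\mu=2k\rho\,\kappa(2k\rho)|x-y|^\sigma$ and consider the concave function $\varphi(q)=\langle q,v\rangle-H(t,y,q)$. Below, $L_\rho$ and $L_{2\rho}$ are evaluated at $(t,x,v)$. By (C3), $\varphi\le L_{2\rho}+\mu$ on $\B(0,2\rho)$, and $\varphi(p_0)\ge L_\rho-\mu$ for some $|p_0|\le\rho$. Choose $\theta\in(0,1)$ such that $p_1=(1-\theta)p_0+\theta p$ has norm $2\rho$. Then $2\rho\le\rho+\theta|p|$, so $1/\theta\le|p|/\rho$. By concavity,
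$$\varphi(p)\le\varphi(p_1)+\frac{1-\theta}{\theta}\big(\varphi(p_1)-\varphi(p_0)\big)\le L_{2\rho}+\mu+\frac{|p|}{\rho}\big(L_{2\rho}-L_\rho+2\mu\big).$$
Since $L_{2\rho}\le H^*(t,x,v)$ and $\mu\le\mu|p|/(2\rho)$, this gives \eqref{keyineq}.
\end{proof}

\section{Hamilton-Jacobi-Bellman equation}\label{sec-hjb}

Let $A\subset\R^N$ be nonempty and closed, and let $I$ be $[0,T]$ or $[0,\infty)$.

\begin{Def}\label{def}
A lower semicontinuous function $W:I\times A\to\R\cup\{+\infty\}$ is a \emph{supersolution} of \eqref{hjb} if
$$-p_t+H(t,x,-p_x)\ge0\quad\text{for }(t,x)\in\Int I\times A,\ (p_t,p_x)\in\partial W(t,x).$$
A continuous function $W:I\times A\to\R$ is a \emph{subsolution} if the inequality
$$-p_t+H(t,x,-p_x)\le0$$
holds throughout $\Int I\times\Int A$ for all supergradients of $W$ (the viscosity sense), or holds there for all subgradients of $W$ (the bilateral sense). A \emph{solution} of \eqref{P} is a subsolution and supersolution on $[0,\infty)\times A$ that is bounded below and satisfies the condition at infinity.
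\end{Def}

The viscosity sense is that of \cite{CL,S}. The bilateral sense comes from \cite{BJ,F} and underlies \cite{BF,MP}. The value function is
$$V(t_0,x_0)=\inf\int_{t_0}^\infty H^*(t,\gamma(t),\dot\gamma(t))\,dt,$$
where $\gamma:[t_0,\infty)\to A$ is locally absolutely continuous and $\gamma(t_0)=x_0$. Under (C2) we have $H^*\ge-\phi$, so the integral is defined in $(-\infty,+\infty]$.

\begin{Th}\label{main}
Let $\sigma\in(0,1]$, let $\kappa$ be a growth function and let $\omega$ be a modulus. The following statements are equivalent.
\begin{enumerate}[leftmargin=12mm]
\item[\textup{(i)}] Condition \textup{(O)} holds.
\item[\textup{(ii)}] For every $N$, every wedged $A\subset\R^N$ and every $H$ satisfying \textup{(C1)--(C3)}, each solution $W\in C^\omega$ of \eqref{P} equals $V$.
\item[\textup{(iii)}] For $A=\R$ and every $H$ satisfying \textup{(C1)--(C3)}, problem \eqref{P} has at most one solution in $C^\omega$.
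\end{enumerate}
\end{Th}

The implication (i)$\Rightarrow$(ii) rests on two propositions. Condition (O) enters only the first.

\begin{Prop}\label{sub}
Assume \textup{(C1)}, \textup{(C3)} and \textup{(O)}. Let $A$ be wedged and let $W\in C^\omega$ be a subsolution. Then for every absolutely continuous $\gamma:[s_0,s_1]\to A$ with $[s_0,s_1]\subset I$,
$$W(s_0,\gamma(s_0))\le W(s_1,\gamma(s_1))+\int_{s_0}^{s_1}H^*(t,\gamma,\dot\gamma)\,dt .$$
\end{Prop}

\begin{proof}
The integrand is bounded below by $-H(t,\gamma(t),0)$, and we may assume that it is integrable. After subdividing the interval, we may also assume that $\gamma$ stays in one neighborhood $O$ as in \eqref{wedge}. Let $D$ be the left-hand side minus the right-hand side. All points used below lie in a fixed compact set. Let $C_0>0$ be the constant of $W\in C^\omega$ on that set, and let $k$ be the constant in (C3).

Fix $0<r\le\bar r$ and put $P=\omega(r)/r$, $\Lambda=2C_0P/r$ and
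$$\Gamma(t,y,v)=\max\{\langle p,v\rangle-H(t,z,p):\ |z-y|\le r,\ |p|\le4C_0P\}.$$
Let $y$ be a $C^1$ curve so close to $\gamma+r\zeta$ in the uniform norm that $\B(y(t),r)\subset\Int A$ for all $t$. This inward shift is Soner's device \cite{S}. In the viscosity case define the continuous function
$$\psi(t)=\max\nolimits_{z\in\B(y(t),r)}\{W(t,z)-\Lambda|z-y(t)|^2\}.$$
Since $\Lambda r^2=2C_0\omega(r)$, the maximum is attained only in the open ball. Also $|\psi(t)-W(t,y(t))|\le C_0\omega(r)$.

Suppose that $\theta\in C^1$ touches $\psi$ from above at $\bar t\in(s_0,s_1)$, and let $\bar z$ be a maximizer at time $\bar t$. Then $\theta(t)+\Lambda|z-y(t)|^2$ touches $W$ from above at $(\bar t,\bar z)$. Its gradient there is
$$p_x=2\Lambda(\bar z-y(\bar t)),\qquad p_t=\theta'(\bar t)-\langle p_x,\dot y(\bar t)\rangle,$$
and $|p_x|\le4C_0P$. The subsolution inequality gives
$$-\theta'(\bar t)\le\langle-p_x,\dot y(\bar t)\rangle-H(\bar t,\bar z,-p_x)\le\Gamma(\bar t,y(\bar t),\dot y(\bar t)).$$
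Hence $\psi(t)+\int_{s_0}^t\Gamma(s,y,\dot y)\,ds$ is nondecreasing. In the bilateral case take $\psi(t)=\min_z\{W(t,z)+\Lambda|z-y(t)|^2\}$ and let $\theta$ touch from below. Only the sign of $p_x$ changes, and the conclusion is the same.

Now let $y\to\gamma+r\zeta$ in $W^{1,1}$. The function $\Gamma$ is Lipschitz in $v$, and continuous in $(t,y)$ uniformly in $v$. Therefore
$$W(s_0,\gamma(s_0))-W(s_1,\gamma(s_1))\le C\omega(r)+\int_{s_0}^{s_1}\Gamma(t,\gamma+r\zeta,\dot\gamma)\,dt .$$
We estimate $\Gamma$ by \eqref{keyineq} with $x=\gamma(t)$. Here $|z-\gamma(t)|\le(1+|\zeta|)r$, and $1+|p|\le CP$ because $P\ge\omega(1)$. We obtain
\begin{equation}\label{defect}
D\le C\big[\omega(r)+PE_n+P\kappa(2^{n+1}k)r^\sigma\big],\qquad E_n=\int_{s_0}^{s_1}e_n(t,\gamma,\dot\gamma)\,dt,
\end{equation}
with $C$ independent of $r$ and $n$.

Let $c>0$ and take $r=r_n$ from Lemma \ref{scales}. By \eqref{sum} we have $\sum2^nE_n<\infty$, whereas $\sum2^n/P_n=\infty$. So $\liminf_nP_nE_n=0$, and \eqref{defect} yields $D\le Cc$. Since $c$ is arbitrary, $D\le0$.
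\end{proof}

The second proposition is of a known type; compare \cite{F,G}. We prove it because our velocities are unbounded and no modulus in $x$ is assumed. The use of smooth subsolutions follows the idea of convex duality \cite{V}.

\begin{Prop}\label{super}
Assume \textup{(C1)} and \textup{(C2)}. Let $W$ be a supersolution on $[0,T]\times A$ that is bounded below. Let $0\le t_0<T$ and $W(t_0,x_0)<\infty$. If $t_0=0$, assume that $W$ is continuous. Then there is an absolutely continuous $\gamma:[t_0,T]\to A$ with $\gamma(t_0)=x_0$ and
$$W(T,\gamma(T))+\int_{t_0}^TH^*(t,\gamma,\dot\gamma)\,dt\le W(t_0,x_0).$$
\end{Prop}

\begin{proof}
Put $w_0=W(t_0,x_0)$ and $K=w_0+1-\inf W$. Define $R$ by
$$\log(1+R)=\log(1+|x_0|)+K+1+c_TT .$$
Let $\tilde H$ be obtained from $H$ by projecting $t\in\R$ onto $[0,T]$ and $x$ onto $\B(0,R)$. For an integer $j\ge1$, this function is uniformly continuous on $\{|p|\le j\}$, and $|\tilde H|\le C_j$ there. Let $\tilde L_j$ be defined as $L_j$, with $\tilde H$ in place of $H$. Then
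\begin{equation}\label{Lj}
\big|\tilde L_j(t,x,v)-j|v|\big|\le C_j,\qquad\tilde L_j(t,x,v)\ge\frac{|v|}{1+|x|}-c_T .
\end{equation}
Let $d(x)=\min\{\dist(x,A),1\}$. For an absolutely continuous curve $y$ on $[t_0,t]$ put
$$J_j(y)=j|y(t_0)-x_0|+\int_{t_0}^t\big[\tilde L_j(s,y,\dot y)+j\,d(y)\big]ds .$$
If $t\le T$, then \eqref{Lj} gives
\begin{equation}\label{logb}
\log(1+|y(s)|)\le\log(1+|x_0|)+J_j(y)+c_TT\quad\text{for all }s\in[t_0,t].
\end{equation}

\emph{Step 1: an auxiliary subsolution.} Fix $j$ and let $M=C_j+j$. Define
$$U(t,z)=\inf\{J_j(y):y(t)=z\}\quad\text{for }t\ge t_0,$$
and $U(t,z)=j|z-x_0|+M(t_0-t)$ for $t\le t_0$. We claim that
$$|U(t,z)-U(t',z')|\le j|z-z'|+M|t-t'| .$$
By \eqref{Lj}, $U(t,z)$ differs from $j|z-x_0|$ by at most $M|t-t_0|$. This settles the case $\min\{t,t'\}\le t_0$. Otherwise take a curve $y$ ending at $(t',z')$, follow it until a time $s<\min\{t,t'\}$, and then go straight to $(t,z)$. By \eqref{Lj} the cost increases by at most $j|z-z'|+M(t+t'-2s)$. Letting $s\uparrow\min\{t,t'\}$ proves the claim.

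Let $U$ be differentiable at $(t,z)$ with $t>t_0$. Appending short segments to curves gives $U_t+\langle U_z,v\rangle\le\tilde L_j(t,z,v)+j\,d(z)$ for all $v$. Take $v\in\partial_p\tilde H(t,z,U_z)$. As $|U_z|\le j$, we get
$$U_t+\tilde H(t,z,U_z)\le j\,d(z).$$
For $t<t_0$ this holds almost everywhere because $M\ge C_j$. Mollification and Jensen's inequality give, for each $\eta\in(0,1)$, a smooth $U^\eta$ with
$$|U^\eta-U|\le\eta,\qquad U^\eta_t+\tilde H(t,z,U^\eta_z)\le\eta\quad\text{on }\R\times A .$$

\emph{Step 2: comparison with $W$.} On $[0,T]$ let
$$\psi(t)=\min\big\{w_0+1,\ \inf\nolimits_{x\in A}(W+U^\eta)(t,x)\big\}.$$
By \eqref{logb}, $U^\eta\to\infty$ as $|x|\to\infty$, uniformly in $t\in[0,T]$. So the infimum is attained and $\psi$ is lower semicontinuous.

Let $q\in\partial\psi(t)$ with $0<t<T$. If $\psi(t)=w_0+1$, then $q=0$. Otherwise a minimizer $x$ satisfies $U(t,x)\le K+1$. Hence $|x|\le R$, and $\tilde H=H$ at $(t,x)$. Moreover $(q-U^\eta_t,-U^\eta_z)\in\partial W(t,x)$, so
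$$q\le U^\eta_t+H(t,x,U^\eta_z)\le\eta .$$
Thus $\psi(t)-\eta t$ is nonincreasing on $(0,T)$, and on $(0,T]$ by lower semicontinuity. Compare the times $T$ and $t_0$; if $t_0=0$, use $t\downarrow0$ and the continuity of $W$. Since $U(t_0,x_0)=0$, we get $\psi(T)\le w_0+\eta(1+T)$. Letting $\eta\to0$ gives $\inf_A(W+U)(T,\cdot)\le w_0$.

\emph{Step 3: passage to the limit.} For each $j$ there is now a curve $y_j$ on $[t_0,T]$ with $y_j(T)\in A$ and
$$W(T,y_j(T))+J_j(y_j)\le w_0+1/j .$$
Then $J_j(y_j)\le K$. So $|y_j|\le R$, $y_j(t_0)\to x_0$ and $\int d(y_j)\to0$. For $i\le j$ we have $\tilde L_j\ge\tilde L_i\ge i|v|-C_i$. Hence for every measurable $E\subset[t_0,T]$,
$$\int_E|\dot y_j|\le(K+c_TT+C_i|E|)/i .$$
The derivatives are therefore equi-integrable. A subsequence converges uniformly, and weakly in $W^{1,1}$, to a curve $\gamma$ in $A$ with $\gamma(t_0)=x_0$. By the lower semicontinuity of $W$ and Tonelli's semicontinuity theorem,
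$$W(T,\gamma(T))+\int_{t_0}^TL_i(t,\gamma,\dot\gamma)\,dt\le w_0\quad\text{for every }i .$$
Since $L_i\uparrow H^*$, monotone convergence completes the proof.
\end{proof}

\begin{Cor}\label{comp}
Assume \textup{(C1)--(C3)} and \textup{(O)}, and let $A$ be wedged.

\textup{(a)} If $W\in C^\omega$ is a subsolution with $\limsup_{t\to\infty}\sup_AW(t,\cdot)\le0$, then $W\le V$.

\textup{(b)} If $W$ is a supersolution, bounded below, with $\liminf_{t\to\infty}\inf_AW(t,\cdot)\ge0$, then $W\ge V$ for $t>0$. If $W$ is continuous, this holds also for $t=0$.
\end{Cor}

\begin{proof}
For (a), let $s_1\to\infty$ in Proposition \ref{sub}. For (b), concatenate the curves given by Proposition \ref{super} on the intervals $[t_0+n,t_0+n+1]$ and let $n\to\infty$. In both cases the integrals have limits because $H^*\ge-\phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Corollary \ref{comp} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. The implication (iii)$\Rightarrow$(i) follows from Theorem \ref{non} below.
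\end{proof}

\begin{Rem}
Propositions \ref{sub} and \ref{super} also show that a bounded $C^\omega$ solution on $[0,T]\times A$ is determined by $W(T,\cdot)$. Take $A=\R^N$ and $H=\frac12\langle E(x)p,p\rangle$, where $E\ge0$ is any bounded, locally Lipschitz symmetric matrix field. Then bounded solutions that are $\frac12$-H\"older in $x$ are unique. This includes the borderline case encountered in \cite{CS}.
\end{Rem}

Trajectories can be avoided by averaging over the scales of Lemma \ref{scales}. This allows a diffusion term. In the next theorem, sub- and supersolutions are meant in the second order viscosity sense of \cite{CIL92}.

\begin{Th}\label{visc}
Let $G(x,p)$ satisfy \textup{(C1)} and \textup{(C3)}, and let $\Sigma(x)$ be a Lipschitz matrix field. Let $u\in C^\omega$ be a subsolution and $w$ a real-valued lower semicontinuous supersolution of
$$u-\tr(\Sigma\Sigma^TD^2u)+G(x,Du)=0\quad\text{in }\R^N .$$
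Assume that $G,\Sigma,u,w$ are $\mathbb Z^N$-periodic in $x$. If \textup{(O)} holds, then $u\le w$.
\end{Th}

\begin{proof}
Write $\mathcal Lz=z-\tr(\Sigma\Sigma^TD^2z)$. By periodicity, one $k$ serves in (C3) for all $|x-y|\le1$, and $u$ has a global modulus $C_0\omega$. Let $c\in(0,1)$ and take $r_n,P_n$ from Lemma \ref{scales}. With $\Lambda_n=2C_0P_n/r_n$ put
$$u_n(x)=\max\nolimits_y\{u(y)-\Lambda_n|x-y|^2\}.$$
This function is semiconvex and $0\le u_n-u\le C_0\omega(r_n)$. Every maximizer $y$ satisfies $|x-y|\le r_n$.

Let $u_n$ be twice differentiable at $x$, with maximizer $y$. Then $p=Du_n(x)=2\Lambda_n(y-x)$, so $|p|\le4C_0P_n$. For $\eps>0$ let $X=D^2u_n(x)+\eps I$, so that $X>-2\Lambda_nI$. For small $\xi,\eta$ we have
\begin{align*}
u(y+\eta)&\le u_n(x+\xi)+\Lambda_n|y-x+\eta-\xi|^2\\
&\le u(y)+\langle p,\eta\rangle+\tfrac12\big[\langle X\xi,\xi\rangle+2\Lambda_n|\eta-\xi|^2\big].
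\end{align*}
The minimum of the bracket over $\xi$ is a quadratic form $\langle Y\eta,\eta\rangle$, and the minimizer is linear in $\eta$. So $(p,Y)$ is a superjet of $u$ at $y$. Taking for $\xi,\eta$ the corresponding columns of $\Sigma(x),\Sigma(y)$ gives
$$\tr(\Sigma\Sigma^T(y)Y)\le\tr(\Sigma\Sigma^T(x)X)+C\Lambda_nr_n^2 .$$
As $u_n(x)\le u(y)$, letting $\eps\to0$ we get $\mathcal Lu_n(x)+G(y,p)\le C\omega(r_n)$. By \eqref{keyineq} and \eqref{sc}, for almost every $x$ and all $v$,
$$\mathcal Lu_n+\langle Du_n,v\rangle\le G^*(x,v)+C_1\big[\omega(r_n)+c+P_ne_n(x,v)\big],$$
where $C_1$ is independent of $n$ and $c$.

Choose $n_0$ with $\omega(r_n)\le c$ for $n\ge n_0$. Then choose $n_1$ with $Q=\sum_{n=n_0}^{n_1}2^n/P_n\ge1/c$. Average the last inequality with the weights $2^n/(QP_n)$, and let $\bar u$ be the corresponding average of the $u_n$. By \eqref{sum},
$$\mathcal L\bar u+\langle D\bar u,v\rangle\le(1+C_1c)\,G^*(x,v)+Cc .$$
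Put $z=\bar u/(1+C_1c)$ and take the supremum over $v$. We obtain $\mathcal Lz+G(x,Dz)\le Cc$ almost everywhere, and $|z-u|\le Cc$.

The function $z$ is semiconvex, so Jensen's lemma \cite[Appendix]{CIL92} shows that $z-Cc$ is a viscosity subsolution. It is also Lipschitz. In the usual comparison argument \cite[Sect.~3]{CIL92} the gradients therefore stay bounded, and continuity of $G$ suffices. Hence $z-Cc\le w$. It remains to let $c\to0$.
\end{proof}

\section{Nonuniqueness}\label{sec-non}

\begin{Th}\label{non}
Suppose that \textup{(O)} fails. Then there is a Hamiltonian $H$ satisfying \textup{(C1)--(C3)} with $N=1$ and with the following property. For every closed interval $A$, bounded or not, with $0\in\Int A$, problem \eqref{P} has a continuum of bounded solutions in $C^\omega$. They are solutions in both senses of Definition \ref{def}.
\end{Th}

\begin{proof}
Let $\int_1^\infty S_c<\infty$. Put $\kappa_j=\kappa(2^j)$ and $s_j=S_c(2^j)$ for $j\ge0$, so that $\sum2^js_j<\infty$.

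\emph{Step 1: a change of variable.} Define
$$b_0=\eps(1+s_0),\qquad b_{j+1}=\max\{b_j/4,\ \eps s_{j+1}\}.$$
This sequence is positive and nonincreasing, and $\eps s_j\le b_j\le\eps(4^{-j}+\sum_{i\le j}4^{i-j}s_i)$. So we can fix $\eps>0$ with $\sum2^{j+1}b_j\le1$. For $\xi\ge0$ and $x\in\R$ let
$$B(\xi)=\inf\nolimits_j(b_j+\kappa_j\xi),\qquad\beta(x)=B(|x|^\sigma).$$
The function $B$ is continuous, concave and nondecreasing, with $B(0)=0$ and $B(\xi)\ge\kappa_0\xi$. We claim that
\begin{equation}\label{X}
\int_0^r\frac{ds}{\beta(s)}\le\frac{Cr}{\beta(r)}\le C\omega(r)\quad\text{for }0<r\le1 .
\end{equation}
For each $j$, either $r$ is admissible in $S_c(2^j)$ or $r/\omega(r)<\kappa_jr^\sigma/c$. Thus $r/\omega(r)\le s_j+\kappa_jr^\sigma/c$ for all $j$, which gives the second inequality.

For the first, let $\lambda=2^{-2-\delta}$, with $\delta$ from the definition of a growth function. If $j\ge i$, then $b_j\ge4^{-i}b_{j-i}$ and $\kappa_j\lambda^{i\sigma}\ge4^{-i}\kappa_{j-i}$. If $j<i$, then $b_j\ge4^{-i}b_0$. It follows that
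$$\beta(\lambda^ir)\ge4^{-i}\beta(r)\,b_0/(b_0+\kappa_0).$$
Summing over the intervals $[\lambda^{i+1}r,\lambda^ir]$ and using $4\lambda<1$, we obtain \eqref{X}. Consequently the odd increasing function $X(x)=\int_0^xds/\beta(s)$ belongs to $C^\omega$.

\emph{Step 2: the Hamiltonian.} Let $g_j=\sum_{i\ge j}2^{i+1}(b_i-b_{i+1})\in[0,1]$, and consider the lines
$$l_j(p)=g_j-(b_j+\kappa_j\xi)p .$$
Put $F_0(\xi,p)=\sup_jl_j(p)$ for $p\ge0$, and $F_0(\xi,p)=l_0(p)$ for $p\le0$. We have
$$l_j(p)-l_{j+1}(p)=(b_j-b_{j+1})(2^{j+1}-p)+(\kappa_{j+1}-\kappa_j)\xi p .$$
So for $0\le p\le2^{n+1}$ only the indices $j\le n$ matter. In particular $F_0=l_0$ for $p\le2$, and $F_0$ is continuous and convex in $p$. For $|p|\le2^n$ it is Lipschitz in $\xi$ with constant $2^n\kappa_n$. Also,
\begin{equation}\label{F0}
F_0\ge-Bp\quad\text{for all }p,\qquad F_0\le1-Bp\quad\text{for }p\ge0 .
\end{equation}

Let $\Theta(s)=5+8\tanh s$. Then $8e^{-2|s|}\le\Theta'(s)\le8$. Choose $x_1>0$ such that $2-\Theta'(X)+\Theta(X)\le0$ for $|x|\le x_1$, and put $K=15x_1^{-\sigma}$. Define
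\begin{align*}
F_1(x,p)&=\tfrac12\big|\beta(x)p-\Theta'(X(x))\big|-\Theta(X(x)),\\
F(x,p)&=\max\big\{F_0(|x|^\sigma,p)-K|x|^\sigma,\ F_1(x,p)\big\},\\
H(t,x,p)&=e^{-t}F(x,-e^tp).
\end{align*}
Condition (C1) is clear. We have $F(x,0)\le7$, and $F$ is Lipschitz in $p$ with constant $b_0+\kappa_0|x|^\sigma$. So (C2) holds.

\emph{Step 3: condition \textup{(C3)}.} It suffices to show that, for $|p|\le2^n$ and on each half-line, $F$ is Lipschitz in $\xi=|x|^\sigma\in[0,R]$ with constant $C2^n\kappa_n$. The function $F$ is continuous, and locally Lipschitz for $\xi>0$. Its derivative agrees almost everywhere with that of a branch attaining the maximum. The first branch was estimated in Step 2. For the second, $0\le B'\le B/\xi$ and $|dX/d\xi|\le C/B$ give
\begin{equation}\label{dF1}
|\partial_\xi F_1|\le|p|\,B/\xi+C/B .
\end{equation}
Choose $\xi_0>0$ such that $\Theta'(X)\ge1$ and $\frac92-\Theta(X)+K\xi<0$ for $\xi<\xi_0$. For $\xi\ge\xi_0$ the right-hand side of \eqref{dF1} is at most $C2^n$.

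Let $\xi<\xi_0$. If $Bp\le1$, then by \eqref{F0}
$$F_1-(F_0-K\xi)\le\tfrac12(\Theta'-Bp)-\Theta+Bp+K\xi\le\tfrac92-\Theta+K\xi<0 .$$
So $F=F_1$ is possible only if $1/B<p\le2^n$. In that case $B>2^{-n}\ge2b_n$. Together with $B\le b_n+\kappa_n\xi$, this gives $B/\xi\le2\kappa_n$. Hence \eqref{dF1} is at most $C2^n\kappa_n$, as required.

\emph{Step 4: the solutions.} For $\tau\in[0,1]$ let
$$u_\tau=\Theta(X)-\tau e^{-2|X|},\qquad W_\tau(t,x)=e^{-t}u_\tau(x).$$
These functions are distinct and bounded. They belong to $C^\omega$ and satisfy the condition at infinity. For $x\ne0$,
$$\beta u_\tau'=\Theta'(X)+2\tau\operatorname{sgn}(x)e^{-2|X|}\ge6e^{-2|X|}.$$
Thus $F_1(x,u_\tau')=-u_\tau$. By \eqref{F0} and the choice of $K$,
$$F_0(|x|^\sigma,u_\tau')+u_\tau\le1-\beta u_\tau'+u_\tau\le2-\Theta'(X)+\Theta(X)\le K|x|^\sigma .$$
Therefore $u_\tau+F(x,u_\tau')=0$ for $x\neq0$. Since $u_\tau'\to+\infty$ as $x\to0$, the function $u_\tau$ has neither subgradients nor supergradients at $0$.

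At a right endpoint $x>0$ of $A$, every subgradient satisfies $p\ge u_\tau'(x)$. Hence $\beta p-\Theta'\ge\beta u_\tau'-\Theta'\ge0$, and
$$F(x,p)\ge F_1(x,p)\ge F_1(x,u_\tau')=-u_\tau .$$
At a left endpoint $\beta p-\Theta'\le\beta u_\tau'-\Theta'\le0$, and the same conclusion holds. So each $W_\tau$ solves \eqref{P}.
\end{proof}

\begin{Rem}
Convexity is essential in Theorem \ref{main}. Let $\kappa(\rho)=\rho^{m-1}$, and repeat the construction with $B(\xi)=\xi^{1/m}$ and the nonconvex function $F_0=\min\{0,1-Bp\}$. Then $X=\operatorname{sgn}(x)|x|^\alpha/\alpha$, and Step 4 is unchanged. For $\xi<\xi_0$ and $B|p|\le1$ we have $F=-K\xi$. For $B|p|>1$ we have $1/B<|p|$ and $B/\xi<|p|^{m-1}$. So (C3) holds, as does (C2), and there is a continuum of $\alpha$-H\"older solutions.
\end{Rem}

\section{Existence and stability for degenerate Hamiltonians}\label{sec-deg}

We now describe equations whose continuous subsolutions automatically have a modulus satisfying (O). Let $A$ be compact and wedged, and let $G(x,p)$ satisfy (C1) and (C3). Consider the discounted problem
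\begin{equation}\label{D}
u+G(x,-Du)=0\quad\text{in }A .
\end{equation}
A subsolution satisfies $u(x)+G(x,-p)\le0$ for $x\in\Int A$ and $p\in\partial^+u(x)$. A supersolution satisfies $u(x)+G(x,-p)\ge0$ for $x\in A$ and $p\in\partial u(x)$. A solution is a continuous function on $A$ with both properties.

Projecting $x$ onto a ball containing $A$, we may assume that $H(t,x,p)=e^{-t}G(x,e^tp)$ satisfies (C1)--(C3). The map $u\mapsto e^{-t}u$ takes continuous subsolutions and lower semicontinuous supersolutions of \eqref{D} to those of \eqref{hjb}. Moreover $V=e^{-t}v$, where
$$v(x)=\inf\Big\{\int_0^\infty e^{-t}G^*(\gamma,\dot\gamma)\,dt:\ \gamma(0)=x,\ \gamma([0,\infty))\subset A\Big\}.$$

Let $a:A\to[0,\infty)$ be continuous, and let $Z=\{a=0\}$. We assume that almost every line parallel to a coordinate axis meets $Z$ in a countable set. We also assume that, for some $C_0>0$, one of the following holds for all $x\in A$, $p\in\R^N$ and $0<r\le1$.
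\begin{enumerate}[leftmargin=14mm]
\item[\textbf{(D1)}] $\kappa(\rho)=\rho^{m-1}$ with $m>1$, and
$$G(x,p)\ge a(x)|p|^m-C_0,\qquad\int_{A\cap\B(x,r)}a^{-1/m}\le C_0\,r^{N-\sigma/m}.$$
\item[\textbf{(D2)}] $\kappa(\rho)=e^\rho$, and
$$G(x,p)\ge a(x)e^{|p|/C_0}-C_0,\qquad\int_{A\cap\B(x,r)}\log^+\frac1a\le C_0\,r^N\log\frac er .$$
\end{enumerate}
Put $\omega(r)=r^{1-\sigma/m}$ in case (D1). In case (D2) put $\omega(r)=r\log(e/r)$ for $r\le1$ and $\omega(r)=1$ for $r\ge1$. By Proposition \ref{expl}, both moduli satisfy (O).

\begin{Th}\label{wp}
Under the above assumptions the following hold.
\begin{enumerate}[leftmargin=12mm]
\item[\textup{(i)}] Problem \eqref{D} has exactly one solution. It equals $v$ and belongs to $C^\omega$.
\item[\textup{(ii)}] Let $G_n$ be continuous, not necessarily convex, and let $G_n\to G$ locally uniformly. Suppose that all $G_n$ satisfy the lower bound imposed on $G$ in \textup{(D1)} or \textup{(D2)}. Then any solutions $u_n$ of \eqref{D} with $G_n$ converge to $v$ uniformly on $A$.
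\item[\textup{(iii)}] Suppose that $Z\cap\Int A=\emptyset$. Let $u$ be a bounded upper semicontinuous subsolution on $\Int A$, and let $w$ be a lower semicontinuous supersolution on $A$. Then $u\le v\le w$ in $\Int A$.
\end{enumerate}
\end{Th}

In the proof we use an estimate of Morrey type, which needs only the lower bound on $G$.

\begin{Lem}\label{reg}
Let $u$ be an upper semicontinuous subsolution on $\Int A$ with $|u|\le M$. Suppose that $u$ is continuous or that $Z\cap\Int A=\emptyset$. Then $u$ extends to a function on $A$ with
$$|u(x)-u(y)|\le C\omega(|x-y|),$$
where $C$ depends only on $M$, $A$, $a$ and the constants in \textup{(D1)} or \textup{(D2)}.
\end{Lem}

\begin{proof}
At $x\in\Int A\setminus Z$, every supergradient has norm at most $g(x)$. Here $g=Ca^{-1/m}$ in case (D1), and $g=C(1+\log^+(1/a))$ in case (D2). So $u$ is locally Lipschitz on $\Int A\setminus Z$, with $|Du|\le g$. In either case $u$ is continuous on $\Int A$.

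On almost every line parallel to an axis, $g$ is integrable and $Z$ is countable. The image under $u$ of a countable set is null. Hence the oscillation of $u$ on any segment of such a line in $\Int A$ is at most the integral of $g$ over that segment. Thus $u\in W^{1,1}_{\rm loc}(\Int A)$, and
$$\int_{\B(z,r)}|Du|\le Cr^{N-1}\omega(r)\quad\text{whenever }\B(z,r)\subset\Int A,\ r\le1 .$$

Let $O,\zeta,\bar r$ be as in \eqref{wedge}, and let $x\in O\cap\Int A$, $r\le\bar r$. Put $\theta=1-1/(4+4|\zeta|)$ and $r_j=\theta^jr$. The balls $\B(x+r_j\zeta,r_j)$ and $\B(x+r_{j+1}\zeta,r_{j+1})$ contain a common ball of radius $r_j/2$. By Poincar\'e's inequality, the means of $u$ over them differ by at most $C\omega(r_j)$. For our two moduli $\sum_j\omega(r_j)\le C\omega(r)$. So $u(x)$ is within $C\omega(r)$ of the mean of $u$ over $\B(x+r\zeta,r)$.

If also $y\in O\cap\Int A$ and $|x-y|=r/2$, then $\B(x+r\zeta,r)$ and $\B(y+r\zeta,r)$ contain a common ball of radius $r/2$. Hence $|u(x)-u(y)|\le C\omega(|x-y|)$. The compactness of $A$ and the bound $|u|\le M$ give this for all $x,y\in\Int A$. Finally, $\Int A$ is dense in $A$.
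\end{proof}

\begin{proof}[Proof of Theorem \ref{wp}]
(i) By Lemma \ref{reg} every solution belongs to $C^\omega$. So it equals $v$, by Theorem \ref{main}.

For existence we use Perron's method \cite{I}. Let $M=\max\{C_0,\max_A|G(\cdot,0)|\}$, and let $\mathcal S$ be the set of continuous subsolutions $u\ge-M$ on $A$. It contains the constant $-M$. Supergradients exist on a dense set and $G\ge-C_0$, so each $u\in\mathcal S$ satisfies $u\le C_0$. By Lemma \ref{reg}, $\mathcal S$ is equicontinuous. Hence $u=\sup\mathcal S$ is continuous and belongs to $\mathcal S$.

Suppose that $u$ is not a supersolution at some $\bar x\in A$. Then there is $\varphi\in C^1$ such that $u-\varphi$ has a strict minimum $0$ over $A$ at $\bar x$, and $\varphi+G(x,-D\varphi)<0$ near $\bar x$. For small $\eps>0$, replace $u$ near $\bar x$ by $\max\{u,\varphi+\eps\}$. The result belongs to $\mathcal S$ and exceeds $u$ at $\bar x$, a contradiction.

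(ii) As above, $u_n\le C_0$. At a minimum point of $u_n$ we have $0\in\partial u_n$, so $u_n\ge-\max_AG_n(\cdot,0)$. By Lemma \ref{reg}, the sequence is relatively compact in $C(A)$. The viscosity inequalities are preserved under uniform limits \cite{CIL92}. So every limit point solves \eqref{D}, and equals $v$.

(iii) By Lemma \ref{reg}, $u$ extends to a subsolution in $C^\omega$. Since $A$ is compact, $w$ is bounded below. Apply Corollary \ref{comp} to $e^{-t}u$ and $e^{-t}w$.
\end{proof}

\begin{Ex}
Let $G(x,p)=\langle E(x)p,p\rangle-\ell(x)$, where $E\ge0$ and $\ell$ are locally $\sigma$-H\"older. Suppose that $E(x)\ge c\dist(x,\Pi)^\sigma I$ on $A$, where $c>0$ and $\Pi$ is a finite union of hyperplanes. Then (D1) holds with $m=2$ and $a=c\dist(\cdot,\Pi)^\sigma$. The solution is H\"older continuous with the critical exponent $1-\sigma/2$.
\end{Ex}

\begin{Ex}
Let
$$G(x,p)=\sum\nolimits_{i=1}^n\lambda_i(x)\big(e^{\langle\nu_i,p\rangle}-1\big)-\ell(x).$$
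Assume that $\ell$ is locally H\"older and that the vectors $\nu_i$ positively span $\R^N$. Let the rates $\lambda_i$ be nonzero polynomials that are nonnegative on $A$; outside $A$ we replace them by $|\lambda_i|$. Then (C1) and (C3) hold with $\kappa(\rho)=e^\rho$.

Since $\max_i\langle\nu_i,p\rangle\ge c|p|$, the lower bound in (D2) holds with the polynomial $a=\eps\prod_i\lambda_i$ for small $\eps>0$. Its zero set meets almost every line of a given direction in a finite set. After a rotation,
$$a(x)=c'\prod\nolimits_j\big(x_1-z_j(x_2,\dots,x_N)\big)$$
with a constant $c'\ne0$ and complex roots $z_j$. The integral of $\log^+(1/|x_1-z_j|)$ over an interval of length $2r$ is at most $2r\log(e/r)$. This gives the integral bound in (D2).

Theorem \ref{wp} therefore applies on every compact wedged set. The rates may vanish to any order, on the boundary or inside $A$, and they need not be monotone near their zeros.
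\end{Ex}

\end{document}
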